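# An Inverted Dispersion Relation for Pseudo-Goldstone Modes in Wide Random Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kühn and Rosenow interpret small Hessian eigenvalues as pseudo-Goldstone modes: symmetries of a linear network, lifted by a nonlinearity of strength $\varepsilon$. We ask for the dispersion relation of these modes, with depth in the role of space, and find that the longest waves are the stiffest. We treat wide random Leaky-ReLU student–teacher networks with $L$ layers, Gaussian inputs and many outputs, assuming that either $\varepsilon$ is small in terms of the width or the weight rows are centered. For orthogonal weights the Hessian reduces, up to a vanishing fraction of its modes, to two explicit matrices of size at most $L$. For $\varepsilon^2L\ll1$ the bulk consists of standing waves with curvature proportional to $\varepsilon^2/\sin^2(k/2)$. With as many outputs as inputs and suitably rescaled layers, a closed-form dispersion relation holds up to the ReLU point. Without rescaling, the high-curvature directions are nearly orthogonal to the symmetry subspace for $\varepsilon^2L\ll1$, but nearly contained in it for $\varepsilon^2L\gg1$. For deep Gaussian networks with small $\varepsilon$ and far fewer outputs than inputs, the dispersion exponent $2$ becomes $3/2$.

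---

*Introduction—*Near a minimum of the loss, gradient descent relaxes each Hessian eigenvector at a rate set by its eigenvalue. In neural networks most eigenvalues form a bulk close to zero [1,2]. The structure of this bulk therefore decides how almost all directions in parameter space are learned.

Kühn and Rosenow [3] recently gave the bulk a physical interpretation. A linear network has a $\mathrm{GL}_N$ symmetry at every hidden layer, and a Leaky-ReLU nonlinearity turns the generators into pseudo-Goldstone modes with curvature $O(\varepsilon^2)$. For a two-layer teacher they found that the directions of high curvature avoid the symmetry subspace even at the ReLU point. For a three-layer teacher the separation was weaker. Their analogy suggests a further question. The symmetry may act differently in each layer, so a generator is a field along the depth of the network. What is its dispersion relation?

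We answer this for wide random teachers with many outputs. In a magnet, the energy of a Goldstone wave is its squared gradient. Here the gradient measures the *length* of the wave in parameter space, while the loss supplies only a mass term. The Hessian is thus a propagator, and its dispersion relation is inverted. Long waves stiffen with depth until, at $\varepsilon^2L\sim1$, they reach the scale of the finite eigenvalues of the linear network.

Goldstone waves with the ordinary dispersion appear in the time-series models of Bamler and Mandt [4], where a regularizer couples neighboring sites. For neural networks, earlier work gives the limiting Fisher spectrum for one hidden layer [5], eigenvalue statistics at any depth [6], the single-input Fisher spectrum of deep orthogonal networks [7], and clusters forced by symmetric reference configurations [8]. We build on three known ideas. Martens and Grosse [9] observed that the inverse Fisher mainly couples neighboring layers. Wide random layers act as linear maps plus noise [10]. The combination $\varepsilon^2L$ governs signal propagation [11]. In this Letter we control the population Hessian in relative terms, uniformly as $\varepsilon\to0$ and at depths growing as a power of the width, and use this to compute levels, eigenvectors and symmetry overlaps.

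*Deep student–teacher model—*The Leaky-ReLU of Ref. [3], with $0<\varepsilon\le1$, equals $(1-\varepsilon/2)g(z)$, where

$$g(z)=z+\eta|z|,\qquad \eta=\frac{\varepsilon}{2-\varepsilon}.$$

ReLU is $\eta=1$. We consider $L\ge2$ layers,

$$z_1=V_1x,\qquad z_{l+1}=V_{l+1}\,g(z_l),\qquad f=z_L ,$$

with inputs $x\sim\mathcal N(0,1_N)$, hidden widths $N$ and $C\le N$ outputs. A perturbation $X=(X_1,\dots,X_L)$ of the weights changes the output by $\delta f$ to first order. At the teacher, the Hessian of the squared loss is the quadratic form

$$H[X]=\langle\|\delta f\|^2\rangle_x .$$

The normalization of Ref. [3] multiplies $H$ by $(1-\varepsilon/2)^{2L-2}/C$.

Let $U_1,\dots,U_L$ be independent $N\times N$ matrices, either all Haar *orthogonal* or all *Gaussian* with independent $\mathcal N(0,1/N)$ entries. Put $W_l=U_l$ for $l<L$, and let $W_L$ consist of the first $C$ rows of $U_L$. We allow two kinds of teacher:

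- *Plain:* $V_l=W_l$, with $\varepsilon\le N^{-1/4}$.
- *Centered:* $V_1=W_1$ and $V_l=W_l\Pi$ for $l\ge2$, with any $\varepsilon\le1$. Here $\Pi=1-\mathbf 1\mathbf 1^\top/N$.

Centering the rows is a standard way to stop the mean activation from propagating [12]. It only selects the teacher, and the perturbation $X$ remains unrestricted. We abbreviate

$$c=\frac CN,\quad \gamma=1-\frac2\pi,\quad \alpha=1+\gamma\eta^2,\quad\beta=1+\eta^2,\quad\tau=\eta^2L .$$

Throughout, $K$ denotes absolute constants and $\mathbb E$ averages over all randomness.

*Reduction to linear subnetworks—*Write $W_{j:i}=W_j\cdots W_{i+1}$, with variation $\delta W_{j:i}=\sum_{l=i+1}^jW_{j:l}X_lW_{l-1:i}$. Define

$$G[X]=\sum_{0\le i<j\le L}\mu_i\nu_j\,\|\delta W_{j:i}\|_F^2, \tag{1}$$

where $\mu_0=\nu_L=1$ and, for $0<l<L$,

$$\mu_l=\gamma\eta^2\alpha^{l-1},\qquad \nu_l=c\,\eta^2\beta^{L-1-l}.$$

The term $(i,j)=(0,L)$ is the Hessian of the linear network. Every other term belongs to a subnetwork with an end in a hidden layer, where it breaks the symmetry.

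**Theorem 1.** *There are absolute constants $0<\kappa<1/8$ and $N_0$ such that, for $N\ge N_0$ and $L,\,N/C\le N^\kappa$, each of the teachers above satisfies*

$$\mathbb E\,\sup_{t>0}\Big\|\frac t{H+t}-\frac t{G+t}\Big\|_F^2\le N^{7/4}. \tag{2}$$

*The same holds for $ZHZ$ and $ZGZ$, for any diagonal matrix $Z$.*

All proofs are in the End Matter, and we assume these size conditions from now on.

Since $t$ is arbitrary, Eq. (2) resolves eigenvalues of every size. Let $\lambda>0$ be an eigenvalue of $G$, take $t=\lambda$, and let $0<\delta\le1$. By the Hoffman–Wielandt inequality, on average at most $36\delta^{-2}N^{7/4}$ of the equally ranked eigenvalues of $H$ lie outside $(1\pm\delta)\lambda$. For $\delta=N^{-1/16}$ this number is $o(NC)$. In this sense we call the eigenvalues of $G$ the *levels* of $H$. If a level is separated from the others by a fixed ratio, its eigenspace carries over as well (Appendix A).

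*Orthogonal weights: two chains—*For orthogonal weights, let $R_l=U_l\cdots U_1$ and $r_a=R_L^\top\mathbf e_a$, where $\mathbf e_a$ are the coordinate vectors. For each pair $1\le a,b\le N$, consider perturbations with depth profile $\psi$,

$$X_l=\psi_l\,(R_lr_a)(R_{l-1}\mathbf e_b)^\top . \tag{3}$$

Only the first $C$ rows exist in the last layer. The profile therefore has $L$ entries for $a\le C$, and $L-1$ entries for $a>C$. We call these modes *visible* ($\sigma=1$) and *hidden* ($\sigma=0$). The subspaces (3) decompose parameter space orthogonally.

For such a mode, $\delta W_{j:i}=(\psi_{i+1}+\dots+\psi_j)(R_jr_a)(R_i\mathbf e_b)^\top$, cut to $C$ rows if $j=L$. Hence $G$ does not couple different pairs $(a,b)$. Summing the geometric series in Eq. (1) shows that it acts on profiles as

$$T^{(\sigma)}_{ll'}=\alpha^{\min(l,l')-1}\Big[\sigma+c\big(\beta^{L-\max(l,l')}-1\big)\Big]. \tag{4}$$

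The levels are the eigenvalues of $T^{(1)}$, each repeated $NC$ times, and those of $T^{(0)}$, each repeated $N(N-C)$ times.

*The longest waves are the stiffest—*The symmetry subspace $\delta W_{L:0}=0$ is spanned by the hidden modes and the visible modes with $\sum_l\psi_l=0$. The partial sum $A_l=\psi_1+\dots+\psi_l$ is the amplitude of the generator inserted at hidden layer $l$. To leading order in $\eta$, the curvature of such a mode is

$$(\sigma\gamma+c)\,\eta^2\,\frac{\sum_lA_l^2}{\sum_l(A_l-A_{l-1})^2},$$

with the gradient in the denominator.

**Theorem 2.** *For orthogonal weights and $\tau\le1$, the top level is $Le^{O(\tau)}$. The remaining levels are*

$$\lambda(k)=\frac{(\sigma\gamma+c)\,\eta^2}{4\sin^2(k/2)}\;e^{O(\tau)}, \tag{5}$$

*with $k=\pi j/L$ for visible modes, $k=\pi(2j-1)/(2L-1)$ for hidden modes, and $j=1,\dots,L-1$. The implied constants are absolute. As $\varepsilon\to0$ at fixed $L$, the profiles tend to multiples of $\cos[k(l-\frac12)]$.*

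For $1\ll j\ll L$ the levels of each chain fall as $j^{-2}$. This power law comes from depth alone, since the inputs are white and the layers are orthogonal. The stiffest Goldstone wave has curvature of order $\eta^2L^2$, smaller than the top level by a factor of order $\tau$.

*Continuing to the ReLU point—*Take a centered orthogonal teacher with $C=N$. Only the visible chain remains, and Eq. (4) reads

$$T_{ll'}=\sqrt{d_ld_{l'}}\;e^{-m|l-l'|},\qquad d_l=\alpha^{l-1}\beta^{L-l},\qquad m=\tfrac12\ln(\alpha\beta).$$

Multiplying $V_l$ by $s_l>0$, with $\prod_ls_l=1$, preserves the network function and divides the Hessian blocks by $s_ls_{l'}$. We call the teacher *equalized* if $s_l^2=(\alpha/\beta)^{l-(L+1)/2}$. This choice makes the diagonal of $T$ constant.

**Theorem 3.** *For the equalized centered orthogonal teacher with $C=N$ and any $0<\varepsilon\le1$, there are $L$ levels, each of multiplicity $N^2$:*

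$$\lambda(k)=e^{m(L-1)}\,\frac{\sinh m}{\cosh m-\cos k}. \tag{6}$$

*For $j=0,\dots,L-1$, the wave number $k\in(\pi j/L,\pi(j+1)/L)$ and the profile are given by*

$$kL=\pi j+2\varphi,\qquad \varphi=\arctan\!\big(\tanh\tfrac m2\,\cot\tfrac k2\big),\qquad \psi_l\propto\cos[k(l-\tfrac12)-\varphi].$$

Equation (6) is the lattice propagator of a field of mass $m$. The high-curvature modes of Ref. [3] continue into the member $j=0$ of the same band that holds the Goldstone waves. The ratio of the two largest levels is at most $1+(2\pi/mL)^2$, so the gap closes once $L\gg1/m$. For ReLU, $1/m=2/\ln(4-4/\pi)\approx2$ layers.

Without equalization the band is tilted. The $j$th largest level is within a factor $\coth(m/2)$ of $d_j$, and its unit profile obeys

$$\sum_l\psi_l^2\,(\beta/\alpha)^{|l-j|}\le2\coth^2(m/2). \tag{7}$$

At fixed $\varepsilon$ and large depth the waves thus become a ladder of states localized near individual layers. For ReLU, $\beta/\alpha=\pi/(\pi-1)$, the gradient growth rate known from batch-normalized networks [13].

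*Where the symmetry picture ends—*Ref. [3] tests its picture with the coverage

$$O_{NC}=\mathrm{Tr}(QE)/\mathrm{Tr}\,Q .$$

Here $E$ projects onto the $NC$ leading eigenvectors of $H$. The projector $Q$ is onto the complement of the symmetry subspace of the linear network with weights $V_l$. The picture predicts $O_{NC}\approx1$.

**Theorem 4.** *Take a centered orthogonal teacher without rescaling. Fix $L$ and $\varepsilon$, and let $N\to\infty$ with $C/N\to c\in(0,1]$. Then $O_{NC}$ converges in probability to $O_\infty=(\sum_l\psi_l)^2/L$, where $\psi$ is the leading unit eigenvector of $T^{(1)}$. Uniformly in $L$, $\varepsilon$ and $c$,*

$$1-K\tau^2\le O_\infty\le K/\tau . \tag{8}$$

For $L=2$, diagonalizing Eq. (4) gives

$$O_\infty=\tfrac12+\tfrac12\big[1+(c-\gamma)^2\eta^4/4\big]^{-1/2}.$$

This exceeds $0.97$ even for ReLU, in line with the clean two-layer separation in Ref. [3]. At any fixed $\varepsilon>0$, however, $O_\infty\to0$ as the depth grows. In a deep network of this kind, the stiffest directions lie almost wholly in the symmetry subspace.

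*Gaussian weights change the exponent—*For Gaussian weights, the ensemble of Ref. [3], the weights cannot be rotated away as in Eq. (3). For small $\varepsilon$ and $C\ll N$, the top of the bulk is still an inverse Laplacian along the depth, now with the covariant gradient $y_l-W_ly_{l-1}$.

**Theorem 5.** *Take a plain Gaussian teacher. Fix $L$ and let $N\to\infty$ with $N^{1-\kappa}\le C=o(N)$. Let $\lambda_i$ be the $LNC$ largest eigenvalues of $H$. In probability, the empirical distribution function of $\gamma\eta^2/\lambda_i$ is uniformly within $1/L+o(1)$ of the distribution function $F$ defined by*

$$t\,\mathcal S(1+\mathcal S)^2=1,\qquad \mathcal S(t)=\int_0^\infty\frac{dF(y)}{y+t}\quad(t>0). \tag{9}$$

*As $y\to0$, $F(y)\sim\frac{3\sqrt3}{4\pi}\,y^{2/3}$.*

Thus $\lambda_i\propto i^{-3/2}$ for $NC\ll i\ll LNC$. Defining the wave number by counting, $k=\pi i/(LNC)$, we obtain $k^{-3/2}$ in place of $k^{-2}$. The law $F$ itself is known from shifted random matrices [14], and the same exponent governs activity covariances of critical recurrent networks [15].

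*Conclusion—*In the wide random networks treated here, the pseudo-Goldstone modes obey an inverted dispersion relation, whose exponent depends on the weight ensemble. For orthogonal weights the solution is explicit and identifies $\varepsilon^2L$ as the strength of the symmetry breaking. Our estimates allow $o(NC)$ exceptional modes per level, so they do not resolve the rescaling zero modes or the mean-gradient outliers. They also leave open a fixed small number of outputs, uncentered teachers at fixed $\varepsilon$, and trained networks.

## End Matter

*Appendix A: Factorizing the Hessian—*For deterministic $Y$, write $X=O_*(Y)$ if $\|X\|_{L^p}\le K_pY$ for every finite $p$. The constants $K_p$ may depend on $\kappa$, but not on $N,L,C,\varepsilon$. Write $X\prec Y$ if $X=O_*(N^{K\kappa}Y)$ with absolute $K$. Fixed powers of $L$ and $1/c$ are then $\prec1$. We choose $\kappa$ at the end.

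*(i) An exact expansion.* Iterating the definition of the network gives

$$z_j=V_{j:0}x+\eta\sum_{0<i<j}V_{j:i}|z_i| .$$

Let $S_i=\mathrm{diag}(\mathrm{sgn}\,z_i)$ and $D_i=1+\eta S_i$. Varying the weights,

$$\delta z_j=b_j+\eta\sum_{0<i<j}V_{j:i}S_i\,\delta z_i,\qquad b_j=\delta V_{j:0}\,x+\eta\sum_{0<i<j}\delta V_{j:i}|z_i| .$$

Almost surely, an entry of $z_i$ vanishes only if an earlier ReLU layer is entirely inactive. Then $\delta z_i=0$, and any choice of signs is valid. Solving the triangular system yields

$$\delta f=\sum_{j=1}^L\sqrt{\nu_j}\,M_jb_j, \tag{A1}$$

where $M_L=1_C$ and, for $j<L$,

$$M_j=(c\beta^{L-1-j})^{-1/2}\;V_L\,(D_{L-1}V_{L-1})\cdots(D_{j+1}V_{j+1})\,S_j .$$

Indeed, expanding each $D_l$ reproduces the terms of the iterated system. Now put

$$n_0=x,\qquad n_i=\frac{\Pi|z_i|}{\sqrt{\gamma\alpha^{i-1}}},\qquad (\Phi X)_{ji}=\sqrt{\mu_i\nu_j}\,\delta W_{j:i},$$

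so that $G=\Phi^\top\Phi$. The difference between (A1) and $\sum_{i<j}M_j(\Phi X)_{ji}n_i$ depends on $X$ only through $\delta V_{j:i}\mathbf 1$ and $\delta V_{j:i}-\delta W_{j:i}$. Each $V_{j:i}-W_{j:i}$ has rank at most $L$, so this difference is a linear map of $X$ of rank at most $3L^4N$. Consequently

$$r:=\mathrm{rank}(H-\Phi^\top\Gamma\Phi)\le6L^4N,\qquad \Gamma_{JI,ji}=\langle M_J^\top M_j\otimes n_In_i^\top\rangle_x .$$

*(ii) $\Gamma$ is close to the identity.* In Appendices A–C, a prime denotes evaluation at an independent input $x'$. Let $\Delta=M_J^\top M_j-\delta_{Jj}1$. Appendices B and C prove

$$n_i\cdot n_i'\prec N^{1/2},\qquad \mathbb E\,\|\langle n_In_i^\top\rangle_x-\delta_{Ii}1\|_F^2\prec N^{1/2}, \tag{A2}$$

$$\|\mathrm{Tr}\,\Delta^\top\Delta'\|_{L^2}\prec N^{1/2}. \tag{A3}$$

A block of $\Gamma-1$ equals

$$\langle\Delta\otimes n_In_i^\top\rangle_x+\delta_{Jj}1\otimes\big(\langle n_In_i^\top\rangle_x-\delta_{Ii}1\big).$$

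The first term has mean squared Frobenius norm $\mathbb E[\mathrm{Tr}(\Delta^\top\Delta')(n_I\cdot n_I')(n_i\cdot n_i')]$, which is $\prec N^{3/2}$ by Hölder's inequality. The second obeys the same bound by (A2). There are at most $L^4$ blocks, so $\mathbb E\|\Gamma-1\|_F^2\prec N^{3/2}$.

*(iii) Resolvents.* Replace the eigenvalues of $\Gamma$ outside $[\frac12,\frac32]$ by $1$, and call the result $\Gamma_1$. At most $4\|\Gamma-1\|_F^2$ eigenvalues change. Let $H_1=\Phi^\top\Gamma_1\Phi$, so that $H_1\succeq G/2$.

The matrix $t(H+t)^{-1}-t(H_1+t)^{-1}$ has norm at most $1$ and rank at most $r+4\|\Gamma-1\|_F^2$. Moreover,

$$t(H_1+t)^{-1}-t(G+t)^{-1}=t\,(H_1+t)^{-1}\Phi^\top(1-\Gamma_1)\Phi\,(G+t)^{-1},$$

with $\|\Phi(G+t)^{-1}\|^2\le1/(4t)$ and $\|\Phi(H_1+t)^{-1}\|^2\le1/(2t)$. The squared norm in Eq. (2) is therefore at most $2r+9\|\Gamma-1\|_F^2$, for every $t$. Taking $\kappa$ small proves Theorem 1. The argument is unchanged when $\Phi$ is replaced by $\Phi Z$.

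*(iv) Eigenspaces.* Let a level $\lambda$ be separated from the others by a fixed ratio, and set $t=\lambda$. Choose a Lipschitz function $\phi$ such that $\phi(t/(G+t))$ projects onto this level. For symmetric matrices, $\|\phi(A)-\phi(B)\|_F\le\mathrm{Lip}(\phi)\|A-B\|_F$. By Hoffman–Wielandt, the same bound holds for the distance between $\phi(t/(H+t))$ and the projector onto the equally ranked eigenvectors of $H$. The two projectors thus have mean squared Frobenius distance $O(N^{7/4})$.

*Appendix B: The forward pass—*Let $u_0=x$. Let $u_l=g(z_l)$ for plain teachers and $u_l=\Pi g(z_l)$ for centered ones, so that $z_l=U_lu_{l-1}$ for $l<L$. Write $\bar u_l=u_l/\|u_l\|$, or a fixed unit vector if $u_l=0$. Let $e_l$ be the direction of $U_l\bar u_{l-1}$, take $S_l$ to be its signs, and put $\rho_l=e_l\cdot e_l'$.

Let $\mathcal F_l$ be generated by $x,x',U_1,\dots,U_{l-1}$ and the Gram matrix of $U_l\bar u_{l-1}$ and $U_l\bar u_{l-1}'$. Given $\mathcal F_l$, the pair $(e_l,e_l')$ is uniformly rotated.

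*(i) One layer.* Let $(e,e')$ be a uniformly rotated pair of unit vectors with $e\cdot e'=\rho$, and let $v=\Pi|e|$. Then $\mathbb Ev=0$. Two distinct coordinates of $e$ have mean absolute product $2/(\pi N)$, which gives $\mathbb E\|v\|^2=\gamma(1-1/N)$. We claim that

$$|\mathbb E\,v\cdot v'|\le\rho^2+\frac1{N-1},\qquad \mathbb E(v\cdot v')^2=\frac{\gamma^2}N+O(\rho^4+N^{-2}). \tag{B1}$$

For a vector-valued function $\phi$ with spherical-harmonic components $\phi_\ell$, the addition theorem and Laplace's formula [16] state that

$$\mathbb E\,\phi(e)\cdot\phi(e')=\sum_\ell\mathbb E\|\phi_\ell\|^2P_\ell(\rho),\qquad P_\ell(\rho)=\mathbb E\big(\rho+\mathrm i\sqrt{1-\rho^2}\,y\big)^\ell,$$

where $y$ is one coordinate of a uniform point on $S^{N-2}$. Hence $|P_\ell|\le\rho^2+1/(N-1)$ for $\ell\ge2$, and $|P_\ell|\le K(\rho^4+N^{-2})$ for $\ell\ge4$. The function $v$ is even, has mean zero and has norm at most $1$. This proves the first claim.

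For the second, take the even function $\phi=vv^\top$. Permutation symmetry gives $\phi_0=\gamma\Pi/N$, of squared norm $\gamma^2(N-1)/N^2$. Since $\phi$ is invariant under coordinate sign flips, $\phi_2$ involves only the $N-1$ diagonal quadratic harmonics. For symmetric $B$, two applications of the Poincaré inequality on the sphere give

$$\mathrm{Var}(v^\top Bv)\le\frac{4\,\mathbb E\|Bv\|^2}{N-1}\le\frac{4\|B\|_F^2}{(N-1)^2}.$$

Each of the $N-1$ orthonormal harmonics therefore has a coefficient of squared norm at most $4/(N-1)^2$. So $\mathbb E\|\phi_2\|^2\le4/(N-1)$, and (B1) follows.

A $K$-Lipschitz function on the sphere or on $SO(N)$ is sub-Gaussian about its mean, at scale $N^{-1/2}$ [17]. This applies to $\|v\|^2$, $v\cdot v'$, $e\cdot v$, $e\cdot v'$ and $\mathbf 1\cdot e/\sqrt N$. The last three have mean zero, being odd under $(e,e')\to(-e,-e')$.

*(ii) Many layers.* We have $u_l=\|z_l\|(\Pi e_l+\eta v_l+w)$, where $w=0$ for centered teachers. For plain teachers $w$ is parallel to $\mathbf 1$, and

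$$\|w\|^2\le2(\mathbf 1\cdot e_l)^2/N+2\eta^2=O_*(N^{-1/2}).$$

Multiplication by $U_{l+1}$ changes inner products of fixed unit vectors by $O_*(N^{-1/2})$. Given $\mathcal F_l$, it follows that

$$\|z_{l+1}\|^2=\|z_l\|^2\big[\alpha+O_*(N^{-1/2})\big],$$

$$|z_{l+1}\cdot z_{l+1}'|\le\|z_l\|\|z_l'\|\big[|\rho_l|+\rho_l^2+O_*(N^{-1/2})\big].$$

Put $q_l=\|z_l\|^2/(\alpha^{l-1}N)$. The first relation gives $\|q_l-1\|_{L^p}\le(1+K_pN^{-1/2})^L-1$.

Call an event *typical* if it fails with probability smaller than every power of $N$. By Markov's inequality and $\alpha\ge1$, typically $|\rho_1|\le N^{\kappa-1/2}$ and $|\rho_{l+1}|\le|\rho_l|+\rho_l^2+N^{\kappa-1/2}$ for all $l$. Since $4N^{3\kappa}\le N^{1/2}$ for large $N$, induction gives $|\rho_l|\le2lN^{\kappa-1/2}$. Thus

$$q_l-1\prec N^{-1/2},\qquad \rho_l\prec N^{-1/2}.$$

*(iii) Proof of (A2).* For $i\ge1$ we have $n_i=\sqrt{Nq_i/\gamma}\;v_i$. Parts (i) and (ii) give

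$$n_i\cdot n_i'\prec N^{1/2},\qquad \mathbb E[n_i\cdot n_i'\,|\,\mathcal F_i]\prec1,$$

$$\mathbb E\|n_i\|^2-N\prec N^{1/2},\qquad \mathbb E(n_i\cdot n_i')^2-N\prec N^{1/2}.$$

The first bound also holds for $i=0$. For $I>i$, conditioning on $\mathcal F_I$ gives

$$\mathbb E\|\langle n_In_i^\top\rangle_x\|_F^2=\mathbb E[(n_I\cdot n_I')(n_i\cdot n_i')]\prec N^{1/2}.$$

For $I=i\ge1$, the expectation in (A2) equals $\mathbb E(n_i\cdot n_i')^2-2\mathbb E\|n_i\|^2+N\prec N^{1/2}$. For $I=i=0$ it vanishes.

*Appendix C: The backward pass—*To prove (A3) we make the signs independent of the weights by a change of low rank. Rotation invariance is used to a similar end, for one input, in Ref. [18].

*(i) Decoupling.* For each $l$, take independent copies $\hat U_l$ of the weights and independent standard Gaussian vectors $\xi_l,\xi_l'$. We construct $U_l$ from them in order of increasing $l$, and drop the layer index.

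Choose an orthonormal $N\times2$ frame $B$, determined by the earlier layers, with $\bar u=B(1,0)^\top$ and $\bar u'=B(\cos\theta,\sin\theta)^\top$, where $0\le\theta\le\pi$.

- In the Gaussian case put $U=\hat U(1-BB^\top)+(\xi,\xi')B^\top/\sqrt N$.
- In the orthogonal case put $U=R\hat U$. Here $R$ is a product of at most two reflections, depending only on $\hat UB,\xi,\xi'$, that maps $\hat UB$ to the Gram–Schmidt frame of $(\xi,\xi')$.

In both cases $U$ has the correct law given the earlier layers, and $\mathrm{rank}(U-\hat U)\le2$.

Let $\hat S,\hat S'$ be the signs of $\xi,\xi'$. Then $S=\hat S$. By Appendix B, typically $|\cos\theta|\le KN^{2\kappa-1/2}$, so that $z'$ is a positive multiple of $\xi'+\omega\xi$ with $|\omega|\le\omega_0:=N^{3\kappa-1/2}$. The signs $S'$ and $\hat S'$ can then differ only where $|\xi_a'|\le\omega_0|\xi_a|$. The number of such coordinates is binomial with mean at most $N\omega_0$. Hence $\mathrm{rank}(S'-\hat S')\prec N^{1/2}$.

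Define $\hat M_j,\hat\Delta$ and their primed versions with the hatted weights and signs, omitting all factors $\Pi$. Ranks of differences add along products, so

$$\mathrm{rank}(\Delta^\top\Delta'-\hat\Delta^\top\hat\Delta')\prec N^{1/2}. \tag{C1}$$

*(ii) Norms.* Let $w$ be a unit vector independent of $U_l$. Multiplying $U_l$ on the left by random signs preserves its law and the squares $(U_lw)_a^2$, while randomizing $S_l$; this device is from Ref. [19]. With or without hats, the conditional law of $\|D_lU_lw\|^2/\beta$ given the earlier layers is therefore that of

$$\Lambda=\varrho\,\Big(1+\frac{2\eta}\beta\sum_a\epsilon_ay_a^2\Big).$$

Here $\varrho$ is $1$ or $\chi_N^2/N$, the $\epsilon_a$ are uniform signs, $y$ is uniform on the sphere, and all are independent.

Given the signs, the sum is $2$-Lipschitz in $y$ with mean $\sum_a\epsilon_a/N$. Overall it is thus centered and sub-Gaussian at scale $N^{-1/2}$. Also $\mathbb E\varrho^p\le e^{p^2/N}$. So $\Lambda=1+O_*(N^{-1/2})$, and $\mathbb E\Lambda^p\le e^{Kp^2/N}$ for all integers $p\ge1$.

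Let $Y$ be a product of consecutive factors $D_lV_l/\sqrt\beta$, with or without hats. Since $\Pi$ is a contraction, $\mathbb E\|Yw\|^{2p}\le e^{Kp^2L/N}$ for an independent uniform unit vector $w$. On the other hand, for $p\le N$,

$$\mathbb E_w\|Yw\|^{2p}\ge\|Y\|^{2p}\prod_{a=0}^{p-1}\frac{1+2a}{N+2a}\ge\|Y\|^{2p}\Big(\frac p{3eN}\Big)^p .$$

Choosing $p=\lfloor N/L\rfloor$ gives $\mathbb E\|Y\|^{2p}\le(KL)^p$. Together with $\|U_L\|=O_*(1)$, this shows that all the matrices $M_j$ and $\Delta$, with or without hats and primes, have operator norm $\prec1$. By (C1), it remains to prove (A3) for the hatted matrices.

*(iii) The decoupled trace.* Condition on all $\hat U_l$ and $\hat S_l'$. Flipping one of the at most $LN$ remaining signs changes $\hat\Delta$ by rank at most $2$, and so changes $\mathrm{Tr}\,\hat\Delta^\top\hat\Delta'$ by $\prec1$. By the Efron–Stein inequality, the trace deviates from its conditional mean by $\prec N^{1/2}$ in $L^2$.

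If $J\ne j$, then $\hat\Delta$ is linear in $\hat S_{\min(J,j)}$ and its conditional mean vanishes. If $J=j=L$, then $\hat\Delta=0$.

If $J=j<L$, averaging over $\hat S_j$ makes $\hat\Delta$ diagonal. The entries of its conditional mean are the conditional means of $\|\hat M_j\mathbf e_a\|^2-1$. In law, $\|\hat M_j\mathbf e_a\|^2$ is a product of $L-1-j$ independent copies of $\Lambda$ and an independent readout factor $1+O_*(C^{-1/2})$. Each entry is therefore $\prec N^{-1/2}$, and the conditional mean of the trace is $\prec N^{1/2}$. This proves (A3).

*Appendix D: Diagonalizing the chains—*Equation (4) can be written as $T_{ll'}=\alpha^{l+l'-2}\vartheta_{\max(l,l')}$, with the decreasing sequence $\vartheta_l=\alpha^{1-l}(\sigma+c\beta^{L-l}-c)$. The matrix $\vartheta_{\max(l,l')}$ is the covariance of Brownian motion at the times $\vartheta_l$. Independence of increments gives

$$\psi^\top T^{-1}\psi=\sum_{l<L}\frac{(\zeta_l-\zeta_{l+1})^2}{\vartheta_l-\vartheta_{l+1}}+\alpha^{L-1}\zeta_L^2,\qquad \zeta_l=\alpha^{1-l}\psi_l, \tag{D1}$$

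with $\zeta_L=0$ for hidden modes.

*(i) Proof of Theorem 2.* For $\tau\le1$ we have $\alpha^l=e^{O(\tau)}$ and

$$\vartheta_l-\vartheta_{l+1}=\eta^2\alpha^{-l}\big[\gamma(\sigma+c\beta^{L-l}-c)+c\beta^{L-l-1}\big]=(\sigma\gamma+c)\,\eta^2e^{O(\tau)} .$$

By the min–max principle, the eigenvalues of $(\sigma\gamma+c)\eta^2T^{-1}$ agree up to factors $e^{O(\tau)}$ with those of the form

$$\sum_{l<L}(\zeta_l-\zeta_{l+1})^2+(\gamma+c)\eta^2\zeta_L^2 .$$

The sum has eigenvectors $\cos[k(l-\frac12)]$ and eigenvalues $4\sin^2(k/2)$. For hidden modes, the condition $\zeta_L=0$ selects $k=\pi(2j-1)/(2L-1)$.

For visible modes, the free end selects $k=\pi j/L$ with $0\le j<L$. On the span of the first $j+1$ cosines, $\zeta_L^2\le2(j+1)\|\zeta\|^2/L$. The last term thus raises the eigenvalue with index $j$ by at most $4\tau(j+1)/L^2$. Since $4\sin^2(\pi j/2L)\ge4j^2/L^2$, this is a relative change of at most $2\tau$ for $j\ge1$. This proves Eq. (5).

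All entries of $T^{(1)}$ are $e^{O(\tau)}$, so its top eigenvalue is $Le^{O(\tau)}$. Finally, as $\varepsilon\to0$ the matrix $(\sigma\gamma+c)\eta^2T^{-1}$ converges to that of the sum above. Its eigenvalues are simple, so the profiles converge.

*(ii) Proof of Theorem 3.* After equalization the chain is $e^{m(L-1)}e^{-m|l-l'|}$. This is a Kac–Murdock–Szegő matrix, whose diagonalization is classical. The inverse of $e^{-m|l-l'|}$ acts as

$$\psi_l\mapsto\frac{2\cosh m\;\psi_l-\psi_{l-1}-\psi_{l+1}}{2\sinh m},\qquad \psi_0=e^{-m}\psi_1,\quad\psi_{L+1}=e^{-m}\psi_L .$$

Insert $\psi_l=\cos[k(l-\frac12)-\varphi]$. The difference equation gives Eq. (6). The left boundary condition is $\tan\varphi\,\tan(k/2)=\tanh(m/2)$, and the right one then holds if $kL=\pi j+2\varphi$. Since $\varphi\in(0,\pi/2)$ decreases with $k$, each $j$ yields exactly one root in the stated interval. These $L$ roots exhaust the spectrum.

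In particular, the spectrum of $e^{-m|l-l'|}$ lies between $\tanh(m/2)$ and $\coth(m/2)$. Before equalization, therefore,

$$\tanh(m/2)\,\mathrm{diag}(d)\preceq T\preceq\coth(m/2)\,\mathrm{diag}(d).$$

This places the $j$th largest eigenvalue $\lambda$ within a factor $\coth(m/2)$ of $d_j$. It also bounds both $\sum_l\psi_l^2d_l/\lambda$ and $\sum_l\psi_l^2\lambda/d_l$ by $\coth(m/2)$. Equation (7) follows.

*Appendix E: The coverage—*The positive entries of $T=T^{(1)}$ strictly dominate those of $T^{(0)}$. By Perron–Frobenius, the top eigenvalue of $T$ is simple and exceeds all other levels. Appendix A(iv) then identifies $E$, up to $o(N)$ in Frobenius norm, with the projector onto the visible modes with profile $\psi$.

At fixed $L$, the maps $X\mapsto\delta V_{L:0}$ and $X\mapsto\delta W_{L:0}$ differ by rank $O(N)$. So $Q$ differs by rank $O(N)$ from the projector onto the visible modes with constant profile. Hence $O_{NC}\to O_\infty$.

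*(i) Lower bound.* We may assume $\tau\le1$. Then $\|T-\mathbf 1\mathbf 1^\top\|\le K\tau L$, and the top eigenvalue satisfies $\lambda\ge L$. Projecting $T\psi=\lambda\psi$ orthogonally to $\mathbf 1$ gives $\|\psi_\perp\|\le K\tau$. Since $1-O_\infty=\|\psi_\perp\|^2$, the bound follows.

*(ii) Upper bound.* Let $d_l=T_{ll}=(1-c)\alpha^{l-1}+c\,\alpha^{l-1}\beta^{L-l}$. Since $\vartheta_{l+1}\le\vartheta_l/\alpha$, we have $T_{ll'}\le\sqrt{d_ld_{l'}}\,\alpha^{-|l-l'|/2}$. Summing this geometric decay, and using (D1), gives for all vectors $a,b$

$$b^\top Tb\le\frac K{\eta^2}\sum_ld_lb_l^2,\qquad a^\top T^{-1}a\le\frac K{\eta^2}\sum_{l<L}\frac{(a_l-a_{l+1}/\alpha)^2}{d_l}+\frac{a_L^2}{d_L}.$$

Set $y_l=d_l/(\eta^2\lambda)$, and split $\mathbf 1=a+b$ with $a_l=\min(1,y_l)$. The ratios $d_{l+1}/d_l$ lie in $[\alpha/\beta,\alpha]$. This interval contains $1$, so the ratios $a_{l+1}/a_l$ lie in it too. Hence $0\le a_l-a_{l+1}/\alpha\le\eta^2a_l$. With $h(y)=\min(y,1/y)$, the Cauchy–Schwarz inequality gives

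$$(\psi\cdot a)^2\le\lambda\,a^\top T^{-1}a\le K\sum_lh(y_l)+\eta^{-2},$$

$$(\psi\cdot b)^2\le\lambda^{-1}\,b^\top Tb\le K\sum_lh(y_l).$$

The function $h$ is subadditive, because $h(y)/y$ is nonincreasing. The sequence $y_l$ is a sum of two geometric sequences with ratios $\alpha$ and $\alpha/\beta$, whose logarithms are at least $\eta^2/K$ in absolute value. Thus $\sum_lh(y_l)\le K\eta^{-2}$, and $(\psi\cdot\mathbf 1)^2\le K\eta^{-2}$. Dividing by $L$ completes the proof of Theorem 4.

*Appendix F: Gaussian weights—*Here $L$ is fixed, $\eta\to0$ and $c\to0$. With probability tending to one, all $\|W_l\|\le3$ and

$$W_{L:l}W_{L:l}^\top=1_C+o(1)$$

in operator norm. The latter follows layer by layer, since the singular values of a $C\times N$ Gaussian matrix with variance $1/N$ are $1+O(\sqrt c)$.

Split $G=G_0+G_1$, where $G_0$ collects the terms of Eq. (1) with $j=L$. Then $\|G_1\|=O(c\eta^2)$. In the variables $Y_l=W_{L:l+1}X_{l+1}$, $0\le l<L$,

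$$G_0[X]=\sum_{i=0}^{L-1}\mu_i\Big\|\sum_{l\ge i}Y_lW_{l:i}\Big\|_F^2 .$$

The map $X\mapsto Y$ is onto, with nonzero singular values $1+o(1)$.

On $\mathbb R^{LN}$ define $(\nabla y)_0=y_0$ and $(\nabla y)_l=y_l-W_ly_{l-1}$. The blocks of $\nabla^{-1}$ are $W_{l:i}$ for $l\ge i$. Up to factors $1+o(1)$, the nonzero eigenvalues of $G_0$ are therefore those of $\mathcal A=\nabla^{-1}\mathrm{diag}(\mu_i)\nabla^{-\top}$, each repeated $C$ times. In operator norm,

$$\gamma\eta^2\mathcal A^{-1}=\mathcal L+o(1),\qquad y^\top\mathcal Ly=\sum_{l=1}^{L-1}\|y_l-W_ly_{l-1}\|^2 .$$

Since $\|\mathcal L\|\le16$, the nonzero eigenvalues of $G_0$ are at least $\eta^2/K$. Adding $G_1$ thus changes them only by factors $1+o(1)$. Now apply Eq. (2) with $t=\gamma\eta^2$ and use $N^{7/4}=o(NC)$. The empirical law of $\gamma\eta^2/\lambda_i$ and the spectral law of $\mathcal L$ then have Lévy distance $o(1)$ in probability.

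Close the chain into a ring by adding $\|y_0-W_0y_{L-1}\|^2$, with an independent Gaussian $W_0$. This has rank $N$, and so moves the distribution function by at most $1/L$. The result is $(1-\mathcal W)^\top(1-\mathcal W)$. The block matrix $\mathcal W$ has independent centered Gaussian entries, whose variances sum to $1$ in every row and column.

In the Wick expansion of a normalized trace of such a matrix, only noncrossing pairings of $\mathcal W$ with $\mathcal W^\top$ survive, each with weight $1$, and the variance tends to zero [20]. The limit law is thus the same as for identically distributed entries. For these, the Stieltjes transform of the limiting squared singular values of $z-\mathcal W$ satisfies [14]

$$\frac1{\mathcal S}=t(1+\mathcal S)+\frac{|z|^2}{1+\mathcal S}.$$

At $z=1$ this is Eq. (9). The analytically continued equation excludes atoms, so $F$ is continuous and the comparison of distribution functions is uniform.

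Finally, $\mathcal S(t)\sim t^{-1/3}$ as $t\to0$. Karamata's Tauberian theorem turns $\mathcal S(t)\sim t^{a-1}$, for $0<a<1$, into $F(y)\sim y^a\sin(\pi a)/(\pi a)$. Taking $a=2/3$ completes the proof of Theorem 5.
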